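# The worst-case sample size for identified treatment and testing strategies under no direct effect

Claude

*Autonomous unpublished manuscript*

## SUMMARY

If diagnostic tests have no direct effect on health, the value of a treatment and testing strategy can be identified even when no study subject could have followed it. We determine how much data such identification can require. We consider $K$ binary tests, binary treatments and a binary outcome, with no model for the counterfactuals. The study is sequentially randomized, and its decision probabilities are known and are either zero or at least a fixed $\sigma\le1/2$. Over all such studies and all identified strategies, the worst-case sample size for any fixed error below $1/2$ is
$$(4/3)^{(1+o(1))K2^{K-1}}\qquad\text{as }K\to\infty .$$
The lower bound holds with a single treatment decision and with every randomization made by a fair coin. Thus the positivity conditions behind weighted estimation cannot be relaxed all the way to identification without replacing an exponential sample size guarantee by a doubly exponential one. The proof constructs matrices of subcube indicators whose inverses are, on the logarithmic scale, asymptotically as large as Hadamard's inequality allows.

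KEY WORDS: dynamic regime; no direct effect; positivity; minimax lower bound; ill-conditioned matrix

## 1. INTRODUCTION

This paper asks how far the no direct effect (NDE) assumption can take the place of positivity. Suppose that HIV-infected patients in one health-care system receive CD4 tests at irregular times, and that we wish to evaluate a strategy for a second system where tests are rare. Robins, Orellana and Rotnitzky [1] observed that if a test matters only through later treatment, a patient who received superfluous tests still carries information about the second system. They used this observation to construct inverse probability weighted estimators for settings in which joint positivity of testing and treatment fails.

Neugebauer *et al.* [2] and Kreif *et al.* [3] developed this approach. Liu *et al.* [4] obtained nearly efficient estimators when testing and treatment probabilities are bounded away from zero and one. In the related problem of feature acquisition, von Kleist *et al.* [5] weakened the positivity requirement further. The natural end of this line of work would be an estimator that performs acceptably whenever the value of the strategy is identified.

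We show that, in the worst case, no such estimator exists. Valid nonnegative weights give a sample size at most exponential in the number $K$ of tests. Identification alone gives a doubly exponential one, and we find its exponent, including the leading constant. The closest statistical lower bounds we know of, by Jajoo [6] and Luo *et al.* [7], concern a different partially observed model and are singly exponential in the horizon.

The closest mathematical result is due to Alon and Vũ [8], who built on a construction of Håstad [9]. They showed that the inverse of an $n\times n$ sign matrix can have entries of size $n^{(1/2+o(1))n}$, matching the determinant bound. Their rows are unrestricted. Ours must describe what a physician learns from a subset of the tests, which changes the answer and calls for a different construction. Determinants of such matrices have been used in discrepancy theory [10].

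In Section 2 we give a small example. In Section 3 we formalize the problem. In Section 4 we state the results and derive them from a theorem about subcubes, which is proved in Appendix A.

## 2. IDENTIFICATION BY SUBTRACTION

Suppose each of two binary tests is ordered by the toss of a fair coin, and write $*$ for a test that was not ordered. Treatment is given with probability $1/2$ after the records $1*$, $*1$, $11$ and $00$, and never otherwise. We want the mean outcome if everyone is treated and no one is tested.

Let $q(C)$ be the probability that a subject's underlying results agree with record $C$ and that her outcome under treatment is 1. The data identify $q(C)$ for the four records above. Hence they identify the target
$$q(**)=q(1*)+q(*1)-q(11)+q(00).$$
The four indicators are linearly independent, so the negative coefficient cannot be avoided.

*Remark.* Assumption I of [1] holds here, because every pair of results agrees with some record that permits treatment. However, estimator (30) of [1], with the true propensities, has mean $\{q(00)+q(01)+q(10)+3q(11)\}/4$. So Assumption I alone does not justify that estimator. It is valid when the hybrid regime of [1, Section 6.3.2] is dominated by the study regime, which fails here. Our results show that no other choice of weights of merely exponential size can cover all identified cases.

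## 3. A FORMALIZATION

### 3.1. The data

We use the setting of [1, Section 6], with overbars denoting histories. The treatments $A(0),\dots,A(K)$, the test decisions $T(0),\dots,T(K-1)$ and the underlying results $I(1),\dots,I(K)$ are binary. The result $I(k)$ is seen, before $A(k)$ is chosen, if and only if $T(k-1)=1$. A binary utility $Y$ is always recorded at the end. There are no other covariates. We observe $n$ independent subjects and assume consistency together with the following.

*No direct effect (NDE).* The counterfactual results $\bar I_{\bar a}$ and utility $Y_{\bar a}$ depend on the treatment history $\bar a$ but not on the testing history. Each result depends only on earlier treatments. The joint law $P$ of the counterfactuals is otherwise unrestricted.

*Sequential randomization (SR).* Under both the study regime $G^\tau$ and the target regime $G$, the probability of each decision given the past and the counterfactuals is a known function of the observed past.

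*Gap at level $\sigma$.* Each conditional decision probability of $G^\tau$ is either zero or at least $\sigma$.

The gap assumption excludes difficulties caused merely by very small propensities. Our target is $\psi=E_{(G,P)}[Y]$. We call $\psi$ *identified* if any two laws $P$ that give the same observed data law under $G^\tau$ give the same $\psi$.

### 3.2. Test records as subcubes

A test record is an element of $\{0,1,*\}^K$. We identify it with the subcube $C\subseteq\{0,1\}^K$ of results that agree with it, and also with the indicator vector $1_C$. For a function $\delta$ on $\{0,1\}^K$ put $\delta(C)=\sum_{x\in C}\delta(x)$.

Let $q_{\bar a}(x)=\mathrm{pr}[\bar I_{\bar a}=x,\ Y_{\bar a}=1]$. Let $g^\tau(\bar a,C)$ and $g(\bar a,C)$ be the products of the decision probabilities of the two regimes along the history $(\bar a,C)$. By NDE and SR,
$$\mathrm{pr}_{G^\tau}[\bar A=\bar a,\ \text{record}=C,\ Y=1]=g^\tau(\bar a,C)\,q_{\bar a}(C).\tag{1}$$
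The same formula for $G$ gives
$$\psi=\sum_{\bar a,x}\phi_{\bar a}(x)q_{\bar a}(x),\qquad \phi_{\bar a}=\sum_Cg(\bar a,C)1_C,\qquad 0\le\phi_{\bar a}\le1 .$$

By routine linear algebra, $\psi$ is identified if and only if, for every $\bar a$, there are real coefficients with
$$\phi_{\bar a}=\sum_{C:\ g^\tau(\bar a,C)>0}w(\bar a,C)1_C .\tag{2}$$
If (2) holds, then by (1) the sample mean of
$$Y\,w(\bar A,C)/g^\tau(\bar A,C),\tag{3}$$
with $C$ the subject's record, is unbiased. If (2) fails for some $\bar a$, choose $\delta$ orthogonal to the indicators on its right side but not to $\phi_{\bar a}$. Let the results be uniform and unaffected by treatment. Let $\mathrm{pr}[Y_{\bar a}=1\mid\bar I=x]=1/2\pm c\,\delta(x)$ for a small $c>0$, and let the other utilities be fair coins. These two laws give the same data and different targets.

If the coefficients in (2) are nonnegative, they are at most one. Then (3) is bounded by $\sigma^{-(2K+1)}$, and an exponential sample size suffices. This covers joint positivity, where $w=g$, and every dominated hybrid regime.

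## 4. THE WORST-CASE SAMPLE SIZE

### 4.1. Main results

Let $n_K(\sigma,\alpha)$ be the least $n$ with the following property. For every $G^\tau$ with a gap at level $\sigma$ and every $G$ whose value is identified, some estimator based on $n$ subjects satisfies $\mathrm{pr}[|\hat\psi-\psi|\le\alpha]\ge2/3$ for all $P$. Put
$$\kappa=\tfrac14\log\tfrac43,\qquad D_k=\exp(\kappa k2^k).$$

**Theorem 4.1**

Fix $0<\sigma\le1/2$ and $0<\alpha<1/2$. In the setting of Section 3, as $K\to\infty$,
$$n_K(\sigma,\alpha)=D_K^{2+o(1)}=(4/3)^{(1+o(1))K2^{K-1}}.$$

The lower bound holds in a stronger form.

**Theorem 4.2**

Fix $0<\eta<\kappa/2$. For all large $K$ there are a study regime and two laws $P_+$ and $P_-$ such that:

(a) Tests are ordered by independent fair coins. Treatment can be given only at time $K$, with probability 0 or $1/2$ according to the record.

(b) The joint law of all $K$ results and the utility is identified, both under treatment and under no treatment. Assumption I of [1] holds for the regime 'never test, and treat at time $K$'.

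(c) That regime has value at least $1-\eta$ under $P_+$ and at most $\eta$ under $P_-$. Never treating has value $1/2$ under both.

(d) If $n\le\exp\{2(\kappa-2\eta)K2^K\}$, the total variation distance between the two laws of the sample tends to zero.

Thus a sample of this size cannot tell a treatment that almost always succeeds from one that almost always fails. Both theorems rest on the following construction.

**Theorem 4.3**

Fix $\eta>0$. For all large $K$ there are a basis $\mathcal F$ of $\mathbb R^{2^K}$ consisting of subcubes, a singleton $\{x_0\}\in\mathcal F$, and a function $\delta$ such that $\delta(C)=0$ for every other $C\in\mathcal F$ and
$$\sum_x|\delta(x)|=1,\qquad\sum_x\delta(x)\ge1-\eta,\qquad0<|\delta(x_0)|\le\exp\{-(\kappa-\eta)K2^K\}.$$

Together with (4) below, this shows that the largest entry in the inverse of a nonsingular matrix of subcube indicators is $D_K^{1+o(1)}$.

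### 4.2. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.2*

Take $\mathcal F$ and $\delta$ from Theorem 4.3, and treat with probability $1/2$ exactly when the record is in $\mathcal F$. Because $\mathcal F$ is a basis, it covers the cube and its subcube sums determine any function. Every record is compatible with no treatment. This gives (a) and (b).

Write $Y_1$ and $Y_0$ for the utilities with and without treatment. Under both laws let $\bar I$ have mass function $p=(1-\eta)|\delta|+\eta2^{-K}$, and let $Y_0$ be an independent fair coin. Set
$$P_\pm[\bar I=x,\ Y_1=1]=\tfrac12\{p(x)\pm(1-\eta)\delta(x)\}.$$
Summing over $x$ gives (c).

By (1), the two observed laws differ only in the two cells with record $\{x_0\}$ and treatment given. Each of these cells has probability at least $\eta2^{-2K-2}$ and changes by at most $2^{-K-1}|\delta(x_0)|$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is therefore at most $2\delta(x_0)^2/\eta$. By Pinsker's inequality, the total variation distance for $n$ subjects is at most $|\delta(x_0)|\sqrt{n/\eta}$. This gives (d). □

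*Proof of Theorem 4.1*

For small $\eta$, an estimator with error at most $\alpha$ would distinguish $P_+$ from $P_-$. Letting $\eta\downarrow0$ gives the lower bound.

For the upper bound, give $\mathbb R^2$ the inner product in which the coordinate vectors $e_0,e_1$ have length one and $\langle e_0,e_1\rangle=-1/2$. Then $e_0+e_1$ also has length one. In the $k$-fold tensor power, every subcube is therefore a unit vector. Let $\mathrm{vol}(U)$ be the square root of the Gram determinant of a family $U$ in this inner product. The points have Gram determinant $(3/4)^{k2^{k-1}}$. Hence any $2^k$ subcubes $U$ satisfy
$$|\det U|=D_k\,\mathrm{vol}(U)\le D_k.\tag{4}$$

In (2) use only a linearly independent set of subcubes, and complete it to a basis with points. The basis has a nonzero integer determinant. By Cramer's rule and (4), the coefficients of any point in this basis are at most $D_K$ in absolute value. So $|w|\le2^KD_K$, and (3) is bounded by $2^K\sigma^{-(2K+1)}D_K$. Chebyshev's inequality finishes the proof. □

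*Remark.* These are worst-case results for large $K$. The treatment rule we construct is highly artificial, and we do not claim that rules met in practice behave like it. The conclusion is that an extension of [1] with an exponential sample size guarantee needs some condition beyond identification and the gap assumption, such as a bound on the coefficients in (2).

## APPENDIX A

We prove Theorem 4.3. A large determinant does not by itself produce a large inverse, so the proof takes an arithmetic route. Lemmas A.1–A.3 give a nearly complete family of subcubes whose minors are nearly as large as possible but have a small common divisor. Lemmas A.4 and A.5 turn it into a device that multiplies by a rational number with a very large denominator. Lemma A.6 connects many copies of the device inside one cube. Finally, partial fractions turn large denominators into a very small number.

Fix a small $\eta>0$ and let $K$ be large. Implied constants may depend on $\eta$. Notation is local to this appendix. For $K/2\le k\le K$ write $N=2^k$ and $\mathbb T=(\mathbb Q/\mathbb Z)^N$. For a rational subspace $W$, let $\overline W$ be its image in $\mathbb T$.

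A *solution* of a family $U$ of subcubes is a function $\delta$ with $\delta(C)=0$ for all $C\in U$. If $U$ is linearly independent, its *index* $\mathrm{ind}(U)$ is the greatest common divisor of its maximal minors. By the Smith normal form, this is also the order of the kernel of the map $(\mathbb Q/\mathbb Z)^U\to\mathbb T$, $c\mapsto\sum c_C1_C$. We often use Hadamard's bound $n^{n/2}$ for an $n\times n$ determinant of zeros and ones.

Let $\mathcal H_1$ be the group of six linear maps permuting $e_0$, $e_1$ and $-e_0-e_1$. Let $\mathcal H_k$ consist of their $k$-fold tensor products. This group preserves volume and index, permutes the subcubes transitively up to sign, and contains the coordinate flips. We ignore these signs. The four elements
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&-1\end{pmatrix},\quad\begin{pmatrix}-1&0\\-1&1\end{pmatrix}$$
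generate a subgroup of index 3 in the integer $2\times2$ matrices. So the integer span of $\mathcal H_k$ contains $3^k$ times every integer matrix. In particular, for an orthogonal projection $\Pi$ and a uniform $h\in\mathcal H_k$,
$$E[h\Pi h^{-1}]=(\operatorname{rank}\Pi/N)\,\mathrm{Id}.\tag{A1}$$

### A.1. Families with large volume and small index

**Lemma A.1**

Let $\Gamma\subset\mathbb T$ be a finite subgroup, and let $W$ be a rational subspace of dimension $(1-\varepsilon)N$ with $\varepsilon>0$. For uniform $h\in\mathcal H_k$,
$$E\log|\Gamma\cap h\overline W|\le(1-\varepsilon)\log|\Gamma|+\varepsilon N\sqrt{k\log(1/\varepsilon)}.$$
The same holds for the transposed group, through which $\mathcal H_k$ acts on solutions.

*Proof*

We treat each $p$-primary part separately and show that the last term is needed only for $p=3$. The first step is the uniqueness argument familiar from Harder–Narasimhan filtrations. On subgroups of $(p^{-j}\mathbb Z/\mathbb Z)^N$, the function
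$$\Phi(\Gamma)=E\log|\Gamma\cap h\overline W|-(1-\varepsilon)\log|\Gamma|$$
is $\mathcal H_k$-invariant and satisfies $\Phi(\Gamma+\Gamma')+\Phi(\Gamma\cap\Gamma')\ge\Phi(\Gamma)+\Phi(\Gamma')$. The sum of all its maximizers is therefore an invariant maximizer. It suffices to bound $\Phi$ on invariant subgroups.

If $p\ne3$, an invariant subgroup is stable under every integer matrix. It is thus $(p^{-i}\mathbb Z/\mathbb Z)^N$ for some $i$, and $\Phi=0$.

Let $p=3$, and put $\chi_y=\bigotimes_i(e_0+y_ie_1)$ for $y\in\{\pm1\}^k$. The projections onto these vectors are combinations of flips with coefficients in $\mathbb Z[1/2]$. So an invariant $\Gamma$ is the direct sum of cyclic groups generated by elements $3^{-a(y)}\chi_y$, with $a(y)\ge0$. Applying $3\,\mathrm{diag}(1,-1)$ in one factor shows that $a$ changes by at most one when one $y_i$ changes.

The subgroup $\Gamma\cap h\overline W$ has at most $(1-\varepsilon)N$ generators. Its logarithmic order to base 3 is therefore at most the sum of the $(1-\varepsilon)N$ largest values of $a$. For uniform $y$, the bounded differences inequality gives $E\exp\{t(Ea-a)\}\le\exp(t^2k/8)$. By Jensen's inequality, the $\varepsilon N$ smallest values of $a$ have average at least $Ea-\sqrt{k\log(1/\varepsilon)/2}$. Hence $\Phi(\Gamma)\le\varepsilon N(\log3)\sqrt{k\log(1/\varepsilon)/2}$, and $\log3<\sqrt2$.

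Transposition changes none of these steps. □

**Lemma A.2**

There is $\theta=\theta(\eta)\in(0,1)$ such that dimension $k$ contains a linearly independent family $S$ of subcubes with
$$|S|\ge\theta N,\qquad\mathrm{vol}(S)\ge2^{-|S|},\qquad\log\mathrm{ind}(S)\le\eta K|S|.$$

*Proof*

Put $\gamma=\log_23$. Over any field, a subspace $X$ of dimension $\rho$ contains at most $\rho^\gamma$ subcubes. To see this, let $\rho_1\ge\rho_2\ge\rho_3$ be the dimensions of the spaces $\{v:e\otimes v\in X\}$ for $e=e_0,e_1,e_0+e_1$. Then $\rho_1+\rho_2\le\rho$. Induction on $k$ bounds the count by $\rho_1^\gamma+2\rho_2^\gamma\le(\rho_1+\rho_2)^\gamma$.

Draw $n=\lfloor N/10\rfloor$ uniform subcubes independently. Suppose $4\rho$ of them are linearly independent over $\mathbb Q$ but have rank at most $\rho$ modulo a prime $p$. Then $p^{3\rho}$ divides a nonzero minor of size at most $(4\rho)^{2\rho}$, so $p\le4\rho$. Since $3\gamma>4$, the probability that this happens for some $\rho$ and $p$ is at most
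$$\sum_{\rho\ge1}4\rho\binom n\rho\binom n{3\rho}(\rho/N)^{3\gamma\rho}\le\sum_{\rho\ge1}4\rho(e/10)^{4\rho}<0.03 .$$

Retain a draw if its distance from the span of the earlier draws is at least $1/2$. By (A1) and Markov's inequality, each draw is discarded with probability at most $2/15$. So at least half are retained with probability at least $11/15$.

We can therefore fix a family $S_0$ of at least $n/2$ subcubes such that every $S\subseteq S_0$ has volume at least $2^{-|S|}$ and rank at least $|S|/4$ modulo every prime. The matroid partition theorem [11] states that a family splits into $j$ independent sets if each subfamily has size at most $j$ times its rank. So, for each $p$, the family $S_0$ splits into four classes that are independent modulo $p$.

Put $F(S)=\log\mathrm{ind}(S)$. The projection of the kernel defining $\mathrm{ind}(S)$ onto coordinate $C$ has logarithmic order $F(S)-F(S\setminus\{C\})$. An element of the $p$-primary part of that kernel is determined by its coordinates outside any one of the four classes. Averaging over the classes and summing over $p$ gives
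$$F(S)\le\tfrac34\sum_{C\in S}\{F(S)-F(S\setminus\{C\})\}.$$
Let $S_t$ contain each member of $S_0$ independently with probability $t$, and put $f(t)=EF(S_t)$. Taking expectations yields $f(t)\le\frac34tf'(t)$. Hence $f(t)\le t^{4/3}f(1)\le t^{4/3}K|S_0|$.

Take $t=(\eta/4)^3$. With positive probability, both $|S_t|\ge t|S_0|/2$ and $F(S_t)\le2t^{4/3}K|S_0|$ hold. Such an $S_t$ has the required properties. □

**Lemma A.3**

Let $L=(\log K)^4$ and $K-\sqrt K\le k\le K$. Dimension $k$ contains a linearly independent family $U$ of subcubes with
$$1\le N-|U|\le e^{-L}N,\qquad\log\mathrm{vol}(U)\ge-o(KN),\qquad\log\mathrm{ind}(U)\le5\eta KN.$$

*Proof*

Start with the empty family in dimension $k-\lceil\sqrt K\rceil$ and enlarge it in stages. Within a stage, let $N$ be the size of the current cube and let $|U|=(1-\varepsilon)N$ with $\varepsilon>e^{-L}$. Let $W$ be the span of $U$, and take $S$ from Lemma A.2.

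Add $\log_2m$ coordinates, so that the new cube consists of $m$ blocks. The new family $U'$ contains a copy of $h_jU$ in block $j$, for each $j$. It also contains $C\times\{0,1\}^{\log_2m}$ for each $C$ in a subfamily $S'\subseteq S$. We now choose $S'$, $m$ and the $h_j$.

*Volume.* Let $m_0=\lceil16/(\theta\varepsilon)\rceil$. Let $\Pi_j$ project onto $(h_jW)^\perp$, and put $H=\sum_{j\le m_0}\Pi_j$. For independent uniform $h_j$, (A1) gives $E\operatorname{tr}(H-m_0\varepsilon\,\mathrm{Id})^2\le m_0\varepsilon N$. We can thus fix $h_1,\dots,h_{m_0}$ so that $H$ has at most $4N/(m_0\varepsilon)\le|S|/4$ eigenvalues below one.

The Gram matrix of $S$ has trace $|S|$ and determinant at least $4^{-|S|}$. At least half of its eigenvalues are at least $1/200$, since otherwise its determinant would be below $(e/\sqrt{200})^{|S|}$. By interlacing, the Gram matrix of $S$ for the form $\langle\cdot,H\cdot\rangle$ has at least $|S|/4$ eigenvalues of at least $1/200$. The sum of its principal minors of order $\lceil|S|/4\rceil$ is then at least $200^{-N}$, so one of them is at least $400^{-N}$. Let $S'$ index that minor.

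Let $m\ge m_0$, with any choice of the remaining $h_j$. If the blocks were orthogonal, $\mathrm{vol}(U')^2$ would be $\mathrm{vol}(U)^{2m}$ times the Gram determinant of $S'$ for $\sum_{j\le m}\Pi_j$, and this determinant is at least $400^{-N}$. The Gram matrix of $e_0,e_1$ has smallest eigenvalue $1/2$, so passing to the actual inner product loses at most a factor $m^{|U'|/2}$ in volume. Thus $U'$ is linearly independent and
$$\frac{-\log\mathrm{vol}(U')}{mN}\le\frac{-\log\mathrm{vol}(U)}N+O(\log m).\tag{A2}$$

*Index.* Put $\Delta_j=\overline{\operatorname{span}S'}\cap h_1\overline W\cap\dots\cap h_j\overline W$. Send an element $c$ of the kernel for $U'$ to $\sum_{C\in S'}c_C1_C$. The image is $\Delta_m$, and counting the elements sent to zero gives
$$\mathrm{ind}(U')=\mathrm{ind}(U)^m\,\mathrm{ind}(S')\,|\Delta_m|.$$
The same identity for the first $m_0$ blocks, with Hadamard's bound, gives $\log|\Delta_{m_0}|\le m_0N\log(m_0N)$.

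By Lemma A.1 we can choose each further $h_j$ so that $\log|\Delta_j|\le(1-\varepsilon)\log|\Delta_{j-1}|+\varepsilon N\sqrt{KL}$. For a suitable power of two $m=O(L/\varepsilon)$, this gives
$$\log|\Delta_m|\le N+N\sqrt{KL}\le\eta K|S'|.$$
Also $\log\mathrm{ind}(S')\le\log\mathrm{ind}(S)\le4\eta K|S'|$. So the inequality $\log\mathrm{ind}(U)\le5\eta K|U|$ passes from $U$ to $U'$.

*Iteration.* A stage reduces $\varepsilon$ by $|S'|/(mN)$, which lies between a constant times $\varepsilon/L$ and $\varepsilon/16$. After $O(L^2)$ stages we have $0<\varepsilon\le e^{-L}$, and only $O(L^3)$ coordinates have been added. Reach dimension $k$ exactly by adding more coordinates and placing a copy of the family in every block. By (A2), and the same comparison for this last step, $-\log\mathrm{vol}(U)=O(\sqrt K\,2^k)$. □

### A.2. Multiplication by a number with a large denominator

Let $\nu=\lceil\log_2K\rceil$, and let $c$ be a power of two in $[\nu^2,2\nu^2)$. Put
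$$s=100\nu c,\qquad M=2^{K-s}.$$
Thus $s$ is of order $(\log K)^3$, and $2^s$ exceeds every fixed power of $K$.

A *module* is a family of subcubes of $\{0,1\}^{K-s}$ together with at most $2^{-s}M$ marked points, called *ports*. A *short equation* sets a sum of at most three terms equal to zero, each term being plus or minus a variable. Multiplication by an integer with $\ell$ binary digits can be expressed by $O(\ell)$ short equations with auxiliary variables.

**Lemma A.4**

There is a module with the following property. Let the columns of $\pi$ be the port values of a basis of its lattice of integer solutions. Then $\pi$ has full column rank, and the ratio of its largest absolute maximal minor to the greatest common divisor of those minors is at least $\exp\{(\kappa-6\eta)KM\}$.

*Proof*

Take $U$ from Lemma A.3 with $k=K-2s-1$. Put $r=N-|U|$ and $m=2^{s+1}$, so that $M=mN$ and $mr=o(N)$. Number the blocks $0,\dots,m-1$. In each block $j\ge1$ place $h_jU$, with the $h_j$ independent and uniform. Let $V_j$ be its lattice of integer solutions.

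The Gram matrix of the points has smallest eigenvalue $2^{-k}$. Hence every proper subspace is at distance at least $2^{-k}$ from some point. We can therefore complete $h_jU$ to a basis by a set $P_j$ of $r$ points, depending only on $h_j$, and lose at most a factor $2^{kr}$ in volume. The lattice $V_j$ is dual to $\mathbb Z^N/(\mathbb Z^N\cap\operatorname{span}h_jU)$. So, by (4), the restriction map $V_j\to\mathbb Z^{P_j}$ has absolute determinant
$$d_j=\frac{|\det(h_jU\cup P_j)|}{\mathrm{ind}(U)},\qquad e^{(\kappa-5\eta-o(1))KN}\le d_j\le D_k.$$

Add the subcubes $\{x\}\times\{0,1\}^{s+1}$ for all $x$. They force block 0 to carry minus the sum of the other blocks, so the integer solutions form $\bigoplus_jV_j$. As ports take all of block 0 and the sets $P_j$. There are at most $2N=2^{-s}M$ of them, and one maximal minor of $\pi$ is $\pm\prod_jd_j$.

Let $\Gamma_j\subset\mathbb T$ be the group of elements of $\overline{\operatorname{span}V_j}$ that vanish on $P_j$. Its order is $d_j$. The greatest common divisor of the maximal minors of $\pi$ is the order of its kernel over $\mathbb Q/\mathbb Z$. This is the number of $(\gamma_j)\in\prod_j\Gamma_j$ with $\sum_j\gamma_j=0$. That number is at most $\prod_j|\Gamma_j\cap\overline{W_j}|$, where $W_j$ is the span of $V_1,\dots,V_{j-1}$.

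The space $W_j$ has dimension at most $mr$, has an invariant distribution, and is independent of $\Gamma_j$. Lemma A.1 therefore gives
$$E\log|\Gamma_j\cap\overline{W_j}|\le(mr/N)\log D_k+N\sqrt K=o(KN).$$
So for some choice of the $h_j$ the common divisor is $\exp\{o(KM)\}$. □

We use two published results.

*Beneš's theorem* [12]. Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ rounds, each of which exchanges some pairs of neighbours in one direction. The sequence of directions does not depend on the permutation. In particular, one layered directed graph with $O(d2^d)$ edges realizes every permutation by vertex-disjoint paths.

*Iwaniec's theorem* [13]. If one residue class is excluded modulo each of $\omega\ge2$ primes, every interval of length $C\omega^2\log^2\omega$ contains an integer that is not excluded. Here $C$ is an absolute constant.

Weighted switching networks, used in the next proof, are a known tool for preconditioning matrices [14].

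**Lemma A.5**

One can attach to the ports of this module $O(K^22^{-s}M)$ short equations, involving variables $t$, $t'$ and auxiliary variables, with the following property. For each real $t$ the joint system has exactly one solution, and in it $t'=\lambda t$. Here $\lambda\ge0$ is rational, with reduced denominator $b\ge\exp\{(\kappa-6\eta)KM\}$.

*Proof*

Let $\pi$ have $\rho$ columns. Feed the ports into a Beneš graph and keep $\rho$ of its outputs. Give each edge $e$ an indeterminate weight $\xi_e$, and let each vertex sum its weighted inputs. This defines a matrix $\Theta(\xi)$ with $\rho$ rows.

By the Cauchy–Binet formula and the disjoint paths expansion of a determinant [15], $\det(\Theta\pi)$ is a sum over vertex-disjoint path systems ending at the kept outputs. Each system contributes the product of its edge weights times plus or minus a maximal minor of $\pi$. Different systems give different monomials, and every maximal minor occurs. Divide by the common divisor of the coefficients. We obtain a multilinear integer polynomial $f$ with coprime coefficients, one of which is at least $\exp\{(\kappa-6\eta)KM\}$ in absolute value.

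Substitute nonzero integers of absolute value at most $2^{5K}$ for the $\xi_e$, one at a time, in $f$ and in all its first partial derivatives. We maintain two conditions:

(i) the largest absolute coefficient of $f$ does not decrease;

(ii) for every prime $p$, at least one of these polynomials is nonzero modulo $p$.

Write the current $f$ as $f_0+\xi_ef_1$. Condition (i) is kept by a suitable choice of the sign of $\xi_e$. If $f\not\equiv0\pmod p$, condition (ii) is kept automatically, because $f_1$ is one of the derivatives and $f_0+\xi_ef_1$ and $f_1$ cannot both vanish. Each remaining prime divides all current coefficients of $f$ and excludes at most one residue of $\xi_e$.

Up to sign, the maximal minors of $\pi$ are minors of the module's matrix divided by its index, so they are at most $M^{M/2}$. There are $O(K2^{-s}M)$ edges. Thus all coefficients that arise have fewer than $2^{2K}$ binary digits, and fewer than $2^{2K}$ primes remain at each step. Iwaniec's theorem supplies a value of the required sign and size.

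At the end, $|f(\xi)|\ge\exp\{(\kappa-6\eta)KM\}$, and $f(\xi)$ and its derivatives have no common prime factor. Put $B=\pi(\Theta\pi)^{-1}$, and let $b$ be the least common denominator of its entries. Since
$$\frac{\partial f/\partial\xi_e}{f}=\operatorname{tr}\Big(B\,\frac{\partial\Theta}{\partial\xi_e}\Big)$$
is an integer combination of entries of $B$, the integer $f(\xi)$ divides $b$. Also $b$ divides $\det(\Theta\pi)$, so it has fewer than $2^{2K}$ prime factors.

The bilinear polynomial $z^{\mathsf T}(bB)y$ is nonzero modulo each of these primes. By Iwaniec's theorem again, we can substitute integers of size at most $2^{5K}$ for the entries of $y$ and $z$, one at a time, and keep this property. Then $\lambda=z^{\mathsf T}By$ has reduced denominator $b$. Change the sign of $z$ if necessary.

Finally, impose $\Theta v=yt$ and $t'=z^{\mathsf T}v$ on the vector $v$ of port values. Each of the $O(K2^{-s}M)$ multiplications costs $O(K)$ short equations. □

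The joint system has $O(M)$ unknowns and bounded integer coefficients. By Cramer's rule,
$$b,\ \ b\lambda\ \text{ and all values in the solution with }t=1\ \text{ are at most }\exp\{O(KM)\}\text{ in absolute value.}\tag{A3}$$

### A.3. Connecting modules inside one cube

**Lemma A.6**

There is an integer $n_0=(1-o(1))2^s$, with $n_0\le2^s$, that has the following property. Take at most $n_0$ modules and at most $2^{0.95s}M$ short equations in their port values and auxiliary variables. Then there is a family of subcubes of $\{0,1\}^K$ whose solutions correspond linearly and bijectively to the solutions of the joint system.

Under this correspondence each module occupies one block of $M$ points. Every other point carries either zero or, up to sign, a port value or an auxiliary variable. A port value or variable that appears in $j$ terms is carried by at least one and at most $(j+2)2^s$ of these other points.

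*Proof*

To *wire* a path is to add each of its edges to the family. This makes $(-1)^{|x|}\delta(x)$ constant along the path, where $|x|$ is the number of ones in $x$. At the end, every point to which no value has been assigned is set to zero by adding it as a singleton.

*Layout.* Label the coordinates of $\{0,1\}^c$ by the elements of $\mathbb F_2^{\log_2c}$, and map each point to the sum of the labels of its ones. Let $E_0$ and $E_1$ be two fibres of this map. Each has density $1/c$, and every point has a neighbour in each. Choose $z\notin E_0\cup E_1$ and neighbours $y_0,y_1\in\{0,1\}^{99c}$. In $\{0,1\}^{100c}$ define
$$F_i=\big(\{0,1\}^c\times\{y_i\}\big)\cup\big(E_i\times(\{0,1\}^{99c}\setminus\{y_{1-i}\})\big),\qquad Z=\{z\}\times\{0,1\}^{99c}.$$
The sets $F_0$ and $F_1$ are disjoint and connected, and $F_i$ meets $Z$ only at $(z,y_i)$. The complement $X$ of $F_0\cup F_1\cup Z$ has density at least $1-3/c$. Every point of $X$ has a neighbour in each $F_i$.

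Write $\{0,1\}^K=\{0,1\}^{K-s}\times(\{0,1\}^{100c})^\nu$. Place the modules in blocks indexed by $X^\nu$, and put $n_0=|X|^\nu$. Call the $2^\nu$ sets $F_{i_1}\times\dots\times F_{i_\nu}$ *lanes*. They are disjoint and connected, and each meets $Z^\nu$ in one point, its *exit*.

*Extracting the ports.* Apply independent uniform coordinate flips to each module. For a given $x\in\{0,1\}^{K-s}$, the expected number of modules with a port at $x$ is at most one. The probability that there are $K$ or more is therefore at most $1/K!$. By a union bound we can fix the flips so that every $x$ has fewer than $K\le2^\nu$ ports.

Give the ports at $x$ distinct lanes. For a port $(x,u)$, choose $u'$ in its lane with $u'_i$ adjacent to $u_i$ for every $i$. Add the subcube $\{x\}\times\prod_i\{u_i,u'_i\}$. Apart from $(x,u)$ and $(x,u')$, its points lie outside the modules, the lanes and $\{0,1\}^{K-s}\times Z^\nu$, so they will be zero. Wire a path from $u'$ to the exit within the lane, keeping $x$ fixed. Each port value now appears, up to a known sign, at its own point of a subcube of dimension $K-s+\nu$.

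*Imposing the equations.* Introduce a new variable for each port, equate it to the port value, and use it in place of that value elsewhere. Each port now appears in exactly one term. This adds at most $M$ equations.

The cube $\{0,1\}^{K-s}\times Z^\nu$ has dimension $K-0.01s$. Split its coordinates into $d=K-0.04s$ position coordinates, one spare coordinate and the rest. A Hamiltonian path in the rest provides a sequence of $2^{0.03s-1}$ layers, of which we need only $O(K)$. Values enter and leave each layer with the spare coordinate at zero.

Arrange that the extracted ports lie in one half of the first layer. In the other half, give each auxiliary variable its own wired segment of a Hamiltonian path, with one point for each term in which it appears. Cut the last layer used into three-dimensional subcubes, and add one of them to the family for each equation. Assign the terms of that equation to distinct points of its subcube. There are four points of each parity, so we can choose the parities to give the required signs.

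It remains to join each term's source to its assigned point by disjoint wired paths. By Beneš's theorem, it suffices to carry out $O(K)$ rounds of exchanges. Give each round three new consecutive layers. In coordinates (position, spare, layer), neighbours $x$ and $x'$ are exchanged by the disjoint paths
$$(x,0,1),(x,1,1),(x',1,1),(x',1,2),(x',1,3),(x',0,3)$$
and
$$(x',0,1),(x',0,2),(x,0,2),(x,0,3).$$
Values that are not exchanged move straight through.

The only constraints are now those of the modules, the copying of values, the given equations and the zeros. A lane has at most $2^s$ points, and each routed path has $O(K)$ points. This gives the stated count. □

### A.4. Proof of Theorem 4.3

*Partial fractions.* Let $R=\lfloor\sqrt{n_0}\rfloor$, and take $\lambda$ and $b$ from Lemma A.5. For $1\le i<R$, the integer $b_i=b(\lambda+i)$ is at least $b$ and is coprime to $b$. Hence $\gcd(b_i,b_j)$ divides $i-j$. The least common multiple $Q$ of the $b_i$ therefore satisfies
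$$Q\ge b^{R-1}R^{-R^2}.\tag{A4}$$
The reduced fractions $b/b_i$ generate $Q^{-1}\mathbb Z/\mathbb Z$. So there are integers $\zeta_i$, with $0\le\zeta_i<b_i$ for $i\ge1$ and $|\zeta_0|\le Rb$, such that
$$\zeta_0+\sum_{i=1}^{R-1}\frac{\zeta_i}{\lambda+i}=\frac1Q.$$

Take $R(R-1)$ copies of the system in Lemma A.5, with variables $t_{ij}$ and $t'_{ij}=\lambda t_{ij}$ for $1\le i<R$ and $1\le j\le R$. Introduce $u_0,\dots,u_R$, write $t_{0j}=u_{j-1}$, and impose
$$t'_{ij}+i\,t_{ij}=u_{j-1},\qquad u_j=\sum_{i=0}^{R-1}\zeta_it_{ij}.\tag{A5}$$
For each $u_0$ there is exactly one solution, and in it $u_R=Q^{-R}u_0$.

*Counting equations.* By (A3), the $\zeta_i$ have at most $\ell=O(KM)$ binary digits, and we may take $\ell$ to be a multiple of $R$. Computing the $R$ sums in (A5) separately would need more points than the cube contains. We use instead the well-known saving from applying one linear map to many vectors at once.

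Write the signed binary digits of the $\zeta_i$ as the columns of an $\ell\times R$ matrix, and cut it into $\ell/R$ square matrices. Multiply each by $(t_{ij})$ using Strassen's algorithm [16], which takes $O(R^{\log_27})$ arithmetic operations. In each of its multiplications, one factor is a known integer of size $O(R)$. Each square therefore costs $O(R^{\log_27}\log R)=O(R^{1.81})$ short equations. Recombining the digits by repeated doubling costs a further $O(\ell R)$. Every new variable is determined by the $t_{ij}$, so the solution set of (A5) is unchanged.

Including the equations from Lemma A.5, the total is
$$O(KMR^{1.81}+R^2K^22^{-s}M)=O(K2^{0.905s}M).$$
When $u_0=1$, all $|t_{ij}|\le1$. By (A3), every value introduced so far is then bounded by some $B_0=\exp\{O(KM)\}$.

*Making the solution almost nonnegative.* Choose $J=O(KM)$ with $2^J\ge2^KB_0$. Add the equations $v_0=u_0$ and $v_{i+1}=v_i+v_i$ for $i<J$.

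Add one more module, whose only port is the origin. For each point $x$ with $\lfloor(K-s)/2\rfloor$ ones, it contains the subcube $\{x':x'\le x\}$. It also contains as singletons all points other than these $x$ and the origin. Each such $x$ then carries minus the port value, and there are at least $M/K$ of them. Impose that the port value is $-v_J$.

*Conclusion.* We have at most $n_0$ modules and fewer than $2^{0.95s}M$ equations. Lemma A.6 gives a family of subcubes of $\{0,1\}^K$ whose solutions form a line. Consider the solution with $u_0=1$:

- At least $M/K$ points carry $+2^J$.
- The points carrying the $v_i$ or the last port value contribute $O(2^s2^J)$ to $\sum|\delta|$.
- All other points together contribute at most $2^KB_0\le2^J$.

Since $2^s=o(M/K)$, dividing by $\sum|\delta|$ gives a solution with $\sum|\delta|=1$ and $\sum\delta=1-o(1)$.

Let $x_0$ be a point carrying $\pm u_R$. Then $0<|\delta(x_0)|\le Q^{-R}$. By (A4), and because $R(R-1)M=(1-o(1))2^K$,
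$$R\log Q\ge R(R-1)(\kappa-6\eta)KM-R^3\log R\ge(\kappa-7\eta)K2^K .$$
A maximal linearly independent subfamily has $2^K-1$ members. Adding $\{x_0\}$ gives a basis $\mathcal F$. Since $\eta$ was arbitrarily small, the theorem follows. □
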